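\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\widetilde{\ell}}
\newcommand{\hl}{\widehat{\ell}}

\title{Winner Feedback Beats Enumeration\\ in Adversarial Assortment Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In each round, a learner offers $m$ of $K$ arms to an adversarially chosen customer and earns the reward of the arm she picks. This problem includes adversarial MNL bandits. Known no-regret algorithms enumerate all slates, and known lower bounds are exponential in $m$. We prove that exploring all slates is unnecessary: regret $\eps T+K^{O(\sqrt m/\eps^2)}\sqrt T$ against the best slate is attainable under every random utility model, with no approximation factor. The index of the winner is essential, since without it the minimax regret is that of $\binom Km$ unrelated arms. If slates of all sizes are allowed, the index lowers the number of rounds needed from $\exp(\widetilde\Theta(\sqrt K))$ to $\exp(\widetilde O(K^{1/3}))$. This also improves the best known query bound for learning random utility models. A bound of $\exp(K^{o(1)})$ would solve an open problem in communication complexity.
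\end{abstract}

\section{INTRODUCTION}

A seller displays a slate of $m$ products from a catalog of $K$. A customer picks at most one of them, and the seller earns its price. If all customers follow the same multinomial logit (MNL) model, a near-optimal slate can be learned in about $K$ rounds \citep{agrawal}. If preferences change arbitrarily between customers, the only known no-regret strategy treats the $\binom Km$ slates as unrelated arms, and it gives no guarantee until $T$ exceeds $\binom Km$.

Two results suggest that nothing better exists. \citet{han} proved a lower bound of order $\sqrt{(K/m)^mT}$ for adversarial MNL bandits, up to a factor depending on $m$. \citet{cbp} proved a lower bound of order $\sqrt{(K/2m)^mT}$ when attractions equal rewards and the learner sees the index and the reward of the winner. Their algorithm discards the index, and in their hard instance the index carries no information.

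These lower bounds concern extremely small gaps between slates. In the latter one, the regret per round is below $2^{-m}$. They leave the basic question open: \emph{how many rounds does it take to earn within $\eps$ per round of the best slate, and does it help to see which arm won?}

Our main result is that, for every fixed $\eps$, $K^{O(\sqrt m)}$ rounds suffice (Theorem~\ref{th:main}). The learner always shows exactly $m$ arms. Each customer may follow a different, arbitrary random utility model, and the rewards may be adversarial too, so both settings above are covered. For $K=2m$, the number of rounds falls from $2^{\Theta(m)}$ to $2^{\widetilde O(\sqrt m)}$.

This is impossible if the learner sees the reward without the index: it then needs $\Omega(\binom Km)$ rounds (Theorem~\ref{th:noindex}). For additive utilities, \citet{cbp} found that the index saves a factor $\sqrt m$ in the regret. For the assortment utility, it saves a factor exponential in $m$.

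A second separation holds when the size of the slate is unrestricted. There, $\exp(\widetilde\Theta(\sqrt K))$ rounds are necessary and sufficient without the index, and $\exp(\widetilde O(K^{1/3}))$ suffice with it (Theorems~\ref{th:free} and~\ref{th:small}). Our algorithms can also recover the entire choice model (Corollary~\ref{cor:learn}). Table~\ref{tab:summary} collects the bounds.

We do not prove that the exponents $\sqrt m$ and $K^{1/3}$ are optimal when the index is observed. We do show that no bound polynomial in $K$ and $1/\eps$ exists, and that a bound of $\exp(K^{o(1)})$ for fixed $\eps$ would give a superlogarithmic lower bound on Arthur--Merlin communication (Corollary~\ref{cor:barrier}). Our results count rounds. The algorithms take exponential time, and the constants in the exponents are large.

\textbf{Technical challenges.}
The learner must evaluate slates that it never shows. If small slates are allowed, approximate inclusion--exclusion does this. With exactly $m$ arms, a few arms under test have to be shown together with many others, which may always win and so hide the arms under test. Indeed, no exploration list fixed in advance works unless it contains every slate. We explore around a few \emph{reference slates} drawn from the learner's own current distribution. By exchangeability, a fresh draw is rarely worse, for a given customer, than all the references. A suitable reference therefore exists, but it depends on the customer, whom we see only once. The main step is to build a single linear estimator that selects the right reference for every customer.

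\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Slate size} & \textbf{Feedback} & \textbf{Logarithm of learning time} & \textbf{Reference}\\
\midrule
Exactly $m$ & Reward $+$ index & $O(m\ln(eK/m))$ & Enumeration\\
 & & $O(\sqrt m\ln K)$ & Theorem~\ref{th:main}\\
Exactly $m$ & Reward & $\Theta(\ln\binom Km)$ & Theorem~\ref{th:noindex}\\
At most $m$ & Reward & $O(\sqrt m\ln K)$, $\ \Omega(\sqrt m\ln(K/m))$ & Theorem~\ref{th:small}\\
Any & Reward & $\widetilde\Theta(\sqrt K)$ & Theorem~\ref{th:small}\\
Any & Reward $+$ index & $\widetilde O(K^{1/3})$ & Theorem~\ref{th:free}\\
\bottomrule
\end{tabular}
\caption{Rounds needed to reach average regret $\eps$, for a small constant $\eps$. The utility is the winner's reward.}
\label{tab:summary}
\end{table}

\section{RELATED WORKS}

The closest papers are those of \citet{han} and \citet{cbp}. Their bounds describe very long horizons and are consistent with ours. Polynomial regret is known against a $1-1/e$ fraction of the optimum for sum-max utilities \citep{pasteris} and for all monotone submodular utilities \citep{nikolaou,quinn}. We compete with the optimum itself, and our utility need be neither monotone nor submodular.

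Extrapolation from sets of size $O(\sqrt m)$ goes back to \citet{linial} and rests on the approximate degree of AND \citep{nisan}. \citet{chierichetti} applied it to random utility models. They showed that slates of size $\Theta(\sqrt K)$ are necessary and sufficient to predict all choice probabilities up to constant error, which gives a learner with $\exp(\widetilde O(\sqrt K))$ queries. Theorem~\ref{th:small} is a bandit counterpart of that result. Theorem~\ref{th:main} works where small slates are forbidden, and Theorem~\ref{th:free} goes below the square root by using large, adaptively chosen slates. The exponent $1/3$ also appears in the agnostic learner for disjunctions of \citet{dkr}, which likewise removes variables before applying a polynomial approximation.

Estimating losses from below is the idea behind implicit exploration \citep{kocak}. Our use of a one-sided bound that is tight on average resembles the sandwiching polynomials of \citet{bazzi}. Complex analysis has been used for statistical extrapolation in population recovery \citep{psw}.

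\textbf{Notation.}
We write $[K]=\{1,\dots,K\}$ and $\binom{[K]}m$ for the family of its $m$-element subsets. For $S\subseteq[K]$ we put $S^+=S\cup\{0\}$. The number of ones in a binary vector $\xi$ is $|\xi|$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $K/\eps$. Throughout, $K\ge2$ and $\eps\in(0,1]$.

\section{PROBLEM STATEMENT}

There are $K$ arms and an outside option $0$. A \emph{customer} consists of a strict preference order $\succ$ on $[K]^+$ and rewards $r:[K]^+\to[0,1]$. The \emph{winner} $w(S)$ of a slate $S\subseteq[K]$ is her most preferred element of $S^+$. Her losses are $\ell=1-r$.

An oblivious adversary fixes distributions $\nu_1,\dots,\nu_T$ over customers. In round $t$, the learner picks a slate $S_t$ from a family $\A$, and a customer is drawn independently from $\nu_t$. The learner observes the winner $I_t$ of $S_t$, and it observes and earns the reward $r_t(I_t)$. Unless stated otherwise, $\A=\binom{[K]}m$ with $1\le m<K$. With $\rho_t(S)=\E_{\nu_t}[r(w(S))]$, the regret is
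\[
R_T=\max_{S\in\A}\sum_{t=1}^T\rho_t(S)-\E\sum_{t=1}^T\rho_t(S_t).
\]
The \emph{learning time} $\tau(\eps)$ is the least $T_0$ such that the minimax regret is at most $\eps T$ for all $T\ge T_0$.

\begin{remark}
Every random utility model is a distribution over preference orders. For the Plackett--Luce model with attractions $v_i$, order the elements by independent exponential clocks of rates $v_i$, and let arms with $v_i=0$ follow in uniformly random order. MNL bandits have $v_0=1$ and $r(0)=0$. The winner-reward model of \citet{cbp} has $v_i=r(i)$ and ranks the outside option last.
\end{remark}

\section{REGRET WITH SLATES OF SIZE $m$}

We first give an algorithm that turns a certain kind of extrapolation rule into a regret bound. We then obtain such a rule for $m$-sets, and finally discuss lower bounds.

\subsection{Algorithm}

\begin{definition}\label{def:scheme}
A $(J,\delta,M)$-\emph{scheme} for $\A$ assigns to each tuple of references $\bP=(P_1,\dots,P_J)\in\A^J$ a nonempty family $\Q_\bP\subseteq\A$ and real coefficients $c_\bP(S,Q,i)$ of absolute value at most $M/|\Q_\bP|$. For every customer, the quantity
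\begin{equation}\label{eq:proxy}
\tl_\bP(S)=\sum_{Q\in\Q_\bP}c_\bP\big(S,Q,w(Q)\big)\,\ell(w(Q))
\end{equation}
must satisfy:
\begin{enumerate}
\item[(i)] $\tl_\bP(S)\le\ell(w(S))+\delta$ for all $S\in\A$ and $\bP\in\A^J$;
\item[(ii)] $\E\,\tl_\bP(S)\ge\E\,\ell(w(S))-2\delta$ whenever $S,P_1,\dots,P_J$ are i.i.d.\ from a distribution on $\A$.
\end{enumerate}
\end{definition}

The coefficients do not depend on the customer. A scheme may underestimate the loss of a given slate by a large amount, but it must be accurate on average for slates distributed like the references. Algorithm~\ref{alg:main} draws the references from its exponential-weights distribution and samples one term of~\eqref{eq:proxy}.

\begin{algorithm}[ht]
\caption{Exponential weights with reference slates}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} a $(J,\delta,M)$-scheme with $\delta\in(0,1]$. Let $V=M/\delta$ and $\lambda=V^{-1}\sqrt{2\ln|\A|/T}$.
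\For{$t=1,\dots,T$}
\State Let $p_t(S)\propto\exp\big(-\lambda\sum_{s<t}\hl_s(S)\big)$, and draw $P_1,\dots,P_J$ independently from $p_t$
\State With probability $1-\delta$, play $S_t\sim p_t$ and set $\hl_t\equiv0$
\State Otherwise, play a uniformly random $S_t\in\Q_\bP$ and set, for all $S\in\A$,
\Statex \hspace{4em}$\hl_t(S)=\delta^{-1}|\Q_\bP|\;c_\bP(S,S_t,I_t)\,\big(1-r_t(I_t)\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Upper Bound}

\begin{lemma}\label{lem:reduction}
Algorithm~\ref{alg:main} satisfies $R_T\le4\delta T+(M/\delta)\sqrt{2T\ln|\A|}$.
\end{lemma}
\begin{proof}
The estimates lie in $[-V,V]$. The standard bound for exponential weights \citep[Theorem~2.2]{plg} therefore gives, for every $S\in\A$,
\begin{equation}\label{eq:hedge}
\sum_{t=1}^T\langle p_t,\hl_t\rangle-\sum_{t=1}^T\hl_t(S)\le V\sqrt{2T\ln|\A|}.
\end{equation}
Let $L_t=1-\rho_t$, and let $\E_t$ denote expectation given the past. Then $\E_t\hl_t(S)$ is the average of $\tl_\bP(S)$ over the references and the customer. By (i), $\E_t\hl_t(S)\le L_t(S)+\delta$. By (ii),
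\[
\E_tL_t(S_t)\le\langle p_t,L_t\rangle+\delta\le\E_t\langle p_t,\hl_t\rangle+3\delta.
\]
Taking expectations in~\eqref{eq:hedge} proves the claim.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $1\le m<K$ and all $\eps$, Algorithm~\ref{alg:main} with a suitable scheme for $\binom{[K]}m$ satisfies
\[
R_T\le\eps T+K^{C\sqrt m/\eps^2}\sqrt T.
\]
In particular, $\tau(\eps)\le K^{O(\sqrt m/\eps^2)}$.
\end{theorem}
\begin{proof}[Proof Sketch]
Fix $S$ and a reference $P_j$, and let $b_j$ be the number of arms of $P_j$ preferred to $w(S)$. Fill each of $m$ slots from $S$ with probability $s$, and from $P_j$ otherwise. The expected loss is a polynomial in $s$, and after multiplication by $s(1-s)$ it is bounded on a complex disc. This lets us extrapolate from $s=O(1/\sqrt m)$, where the slate is close to $P_j$, to $s=1-\eta$ for a small constant $\eta$. If we count only winners in $S^+$, we obtain roughly $(1-\eta)^{b_j}\ell(w(S))$. An inclusion--exclusion over small samples of the other references combines these quantities into
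\[
\Big(1-\prod_{j=1}^J\big(1-(1-\eta)^{b_j}\big)\Big)\ell(w(S)).
\]
The factor in front is at most one. It equals one unless $w(S)$ is strictly the least preferred of the $J+1$ winners, which has probability at most $1/(J+1)$ for i.i.d.\ slates. Appendix~\ref{app:main} has the complete proof.
\end{proof}

\begin{remark}
The index is used only to check whether a winner with positive loss lies in $S^+$. If every arm has reward one, as in the MNL lower bound of \citet{han}, only the outside option has positive loss. In that case Theorem~\ref{th:main} needs just the binary purchase feedback.
\end{remark}

\subsection{Regret Lower Bounds}

For general rewards the index cannot be dropped.

\begin{theorem}\label{th:noindex}
If the learner observes $r_t(I_t)$ but not $I_t$, the minimax regret over $\binom{[K]}m$ is $\Theta\big(\min\big\{T,\sqrt{\binom KmT}\big\}\big)$.
\end{theorem}
\begin{proof}
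The upper bound is that of INF \citep{audibert} with one arm per slate. For the lower bound, fix a slate $S^*$. Every customer ranks the arms outside $S^*$ first, then the arms of $S^*$, and then $0$. Rewards are Bernoulli, with mean $\frac12+\gamma$ on $S^*$ and mean $\frac12$ elsewhere. Every $m$-set other than $S^*$ contains an arm outside $S^*$, so it returns a fair coin. This is the hard $\binom Km$-armed instance of \citet[Theorem~5.1]{auer}.
\end{proof}

This instance can be realized by a Plackett--Luce model with attractions in $\{0,1\}$ that are decoupled from the rewards. It also shows why the references must be adaptive. Even with the index, nothing about the rewards in $S^*$ is revealed until $S^*$ itself is played.

When the index is observed, lower bounds come from discrepancy.

\begin{theorem}\label{th:disc}
Let $x$ and $y$ be independent and uniform on finite sets $X$ and $Y$. Let $S_x\in\binom{[K]}m$, $Z_y\subseteq[K]$ and $h:X\times Y\to[-1,1]$. Suppose that, for some $\gamma,\Delta>0$,
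\[
\E\big[h(x,y)\ind{S_x\cap Z_y\ne\emptyset}\big]\ge\gamma
\qquad\text{and}\qquad
\E\big[a(x)b(y)h(x,y)\big]\le\Delta
\]
for all functions $a,b$ with values in $[-1,1]$. Then $\tau(\gamma/5)\ge\gamma/(2K\Delta)$ for every $\A\supseteq\binom{[K]}m$.
\end{theorem}

\begin{corollary}\label{cor:barrier}
The following hold both for $\A=\binom{[K]}m$ and for $\A=2^{[K]}$.
\begin{enumerate}
\item[(a)] If $1\le d\le m\le K/2$, then $\tau(2^{-d}/5)\ge\binom{K-m}{d}^{1/2}/(2^{d+1}K)$.
\item[(b)] If $\ln\tau(1/40)\le K^{o(1)}$ for $K=2m$, then the inner product modulo two on $n$ bits has Arthur--Merlin communication complexity $\omega(\log n)$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:lower}. Part (a) shows that the exponent of $K$ must grow as $\eps\to0$. It uses a parity on $d$ arms, in the spirit of the parity on $m$ arms used by \citet{cbp}. As for (b), to our knowledge no superlogarithmic Arthur--Merlin lower bound is known for any explicit function; see \citet{bfs} and \citet{gpw}.

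\section{REGRET IN RELATED MODELS}\label{sec:other}

We now let the learner choose the size of the slate. The proofs for this section are in Appendix~\ref{app:other}. In the unconstrained assortment problem, reference slates give an exponent below the square root.

\begin{theorem}\label{th:free}
For $\A=2^{[K]}$, Algorithm~\ref{alg:main} with a suitable scheme satisfies
\[
R_T\le\eps T+\exp\Big(O\big((K/\eps)^{1/3}\ln^2(K/\eps)\big)\Big)\sqrt T.
\]
\end{theorem}
\begin{proof}[Proof Sketch]
To decide whether $i$ wins in $S$, first determine which references contain no arm preferred to $i$. This uses the $2^J$ unions of references. If $i$ is the true winner, exchangeability shows that these references cover all but about $K/J$ arms of $S$. A polynomial of degree $\widetilde O(\sqrt{K/J})$ handles the remaining arms. The two costs balance at $J\approx K^{1/3}$.
\end{proof}

Without the index, the square root is the correct exponent.

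\begin{theorem}\label{th:small}
Let $\A$ consist of all slates of size at most $m\le K$, and suppose that only $r_t(I_t)$ is observed. Then $\tau(\eps)\le K^{O(\sqrt{(m/\eps)\ln(2/\eps)})}$. For $\eps<1/12$ and an absolute constant $c>0$, we also have $\tau(\eps)\ge\frac1{12}(K/m)^{c\sqrt m}$. This lower bound remains true if larger slates are added to $\A$.
\end{theorem}

Taking $m=K$ in the upper bound and $m=\lfloor K/2\rfloor$ in the lower bound gives $\ln\tau(\eps)=\widetilde\Theta(\sqrt K)$ for unconstrained slates and constant $\eps<1/12$.

Finally, running the algorithm with all losses equal to one recovers the choice model itself.

\begin{corollary}\label{cor:learn}
Suppose that customers are i.i.d.\ and only winners are observed. With probability at least $2/3$, one can estimate $\Pr(w(S)\in E)$ within $\eps$, simultaneously for all $S\in\A$ and $E\subseteq[K]^+$, while showing only slates from $\A$. The number of customers needed is $K^{O(\sqrt m/\eps^2)}$ for $\A=\binom{[K]}m$ and $\exp(\widetilde O((K/\eps)^{1/3}))$ for $\A=2^{[K]}$.
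\end{corollary}

\section{CONCLUSION}

At any fixed accuracy, adversarial assortment bandits can be learned in far fewer rounds than there are slates, provided the learner sees the winner. The main open problem is the true learning time with this feedback. Our lower bounds are compatible with $K^{O(\log(1/\eps))}$, although Corollary~\ref{cor:barrier} shows that proving such a bound would require progress in communication complexity. Two more accessible questions are whether the factor $\eps^{-2}$ in the exponent of Theorem~\ref{th:main} can be made polylogarithmic, and whether the index is still necessary when attractions equal rewards.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

The first lemma extrapolates from a neighborhood of one slate almost all the way to another slate.

\begin{lemma}\label{lem:extra}
Let $m,N\ge1$ be integers and let $\eta\in(0,1/4]$. There is a function $\alpha:\{0,1\}^m\to\mathbb R$, supported on $|\xi|\le5N$ and with $\sum_\xi|\alpha(\xi)|\le8^N$, that has the following property. Let $\{x_u^0,x_u^1\}$, $u\in[m]$, be pairwise disjoint sets of arms, where $x_u^0=x_u^1$ is allowed. Put $Q_\xi=\{x_u^{\xi_u}:u\in[m]\}$. For any customer and any $\phi:[K]^+\to[0,1]$, the function $F(\xi)=\phi(w(Q_\xi))$ satisfies
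\[
\Big|\E_{\xi\sim\mathrm{Ber}(1-\eta)^m}F(\xi)-\sum_\xi\alpha(\xi)F(\xi)\Big|\le\frac6\eta\,e^{-\eta N^2/m}.
\]
\end{lemma}

\begin{proof}
If $5N\ge m$, let $\alpha$ be the law $\mathrm{Ber}(1-\eta)^m$. Assume now that $5N<m$, and define the polynomial $G(s)=\sum_\xi s^{|\xi|}(1-s)^{m-|\xi|}F(\xi)$. We must approximate $G(1-\eta)$.

\paragraph{Step 1 (a bound on a disc).}
List $0$ and the arms $x_u^0,x_u^1$ in decreasing preference. Stop at the first element that is $0$, or the only arm of its slot, or the second listed arm of its slot. Call the list $e_1,\dots,e_{n+1}$. The arms $e_1,\dots,e_n$ lie in distinct slots. The winner is the first of them that is present in $Q_\xi$, and it is $e_{n+1}$ if none is present. Hence
\[
G(s)=\sum_{k=1}^n\phi(e_k)\,y_k\prod_{l<k}(1-y_l)+\phi(e_{n+1})\prod_{l\le n}(1-y_l),
\]
where each $y_k$ is either $s$ or $1-s$.

Let $s\notin\{0,1\}$ be complex with $|s-\frac12|\le\frac12$. Then $|s|^2+|1-s|^2\le1$, and so $1-|1-s|\ge|s|^2/2$. The $a$-th term with $y_k=s$ has modulus at most $|s||1-s|^{a-1}$, so these terms contribute at most $2/|s|$. By symmetry, the terms with $y_k=1-s$ contribute at most $2/|1-s|$. Thus, on the whole disc,
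\[
|s(1-s)G(s)|\le2|1-s|+2|s|+|s||1-s|\le2\sqrt2+\tfrac12<4.
\]
The map $z\mapsto s=z/(1+z)$ sends the half-plane $\operatorname{Re}z\ge0$ into this disc. So the rational function $g(z)=s(1-s)G(s)$ is bounded by $4$ on that half-plane.

\paragraph{Step 2 (interpolation).}
Let $z_*=(1-\eta)/\eta\ge3$, which corresponds to $s=1-\eta$. For $k\in[N]$ let $z_k=k/m\le1$ and $s_k=z_k/(1+z_k)$. The product $\Pi(z)=\prod_{k=1}^N\frac{z-z_k}{z+z_k}$ has modulus one on the imaginary axis. Apply the residue theorem on the right half-plane to $2z_*g(z)/\big(\Pi(z)(z^2-z_*^2)\big)$, which is $O(|z|^{-2})$ at infinity. This gives
\[
\bigg|\frac{g(z_*)}{\Pi(z_*)}-\sum_{k=1}^N\frac{2z_*\,g(z_k)}{\Pi'(z_k)(z_*^2-z_k^2)}\bigg|\le\frac1{2\pi}\int_{\mathbb R}\frac{8z_*}{v^2+z_*^2}\,dv=4.
\]
Also $0<\Pi(z_*)\le\exp(-2\sum_kz_k/z_*)\le e^{-\eta N^2/m}$. Multiplying by $\Pi(z_*)/(\eta(1-\eta))$, we obtain
\begin{equation}\label{eq:interp}
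\Big|G(1-\eta)-\sum_{k=1}^N\beta_kG(s_k)\Big|\le\frac{16}{3\eta}e^{-\eta N^2/m},
\qquad
\beta_k=\frac{2z_*\Pi(z_*)\,s_k(1-s_k)}{\eta(1-\eta)\,\Pi'(z_k)(z_*^2-z_k^2)}.
\end{equation}
We have $2z_*/(z_*^2-1)=2\eta(1-\eta)/(1-2\eta)\le4\eta(1-\eta)$ and $s_k(1-s_k)\le\frac14$. Therefore
\[
|\beta_k|\le\frac1{|\Pi'(z_k)|}=\frac km\binom{N+k}k\binom Nk\le4^N\binom Nk,
\]
and $\sum_k|\beta_k|\le8^N$.

\paragraph{Step 3 (truncation).}
Define $\alpha(\xi)=\ind{|\xi|\le5N}\sum_k\beta_ks_k^{|\xi|}(1-s_k)^{m-|\xi|}$. This depends only on $m,N,\eta$, and $\sum_\xi|\alpha(\xi)|\le8^N$. Since $ms_k\le N$, a $\mathrm{Bin}(m,s_k)$ variable exceeds $5N$ with probability at most $(e/5)^{5N}$. The truncation thus changes the sum in~\eqref{eq:interp} by at most $(8(e/5)^5)^N\le e^{-0.9N}\le e^{-\eta N^2/m}$. Finally, $16/(3\eta)+1\le6/\eta$.
\end{proof}

The second lemma combines several references.

\begin{lemma}\label{lem:refs}
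Let $J\ge1$, $m\ge128J^4$, $\eta=1/(32J^3)$ and $N=\lceil16J^2\sqrt m\rceil$. Given $m$-sets $\bP=(P_1,\dots,P_J)$, let $\Q_\bP$ consist of the $m$-sets $Q$ with $|Q\setminus P_j|\le5N$ for some $j$. There are coefficients with $|c_\bP(S,Q,i)|\le2^J8^N$ such that, for every $m$-set $S$ and every customer,
\[
\bigg|\tl_\bP(S)-\Big(1-\prod_{j=1}^J(1-\theta_j)\Big)\ell(w(S))\bigg|\le\frac1J,
\qquad\text{where }\theta_j=(1-\eta)^{|\{e\in P_j:\,e\succ w(S)\}|}.
\]
\end{lemma}

\begin{proof}
We use the identity $1-\prod_j(1-\theta_j)=\sum_j\theta_j\prod_{k<j}(1-\theta_k)$. Steps 1--4 fix $S$ and $j$ and approximate the $j$-th term. Step 5 adds up the terms.

\paragraph{Step 1 (hybrid slates).}
We label $m$ slots by the arms $u\in S$. Fix a bijection $\pi:S\to P_j$ that is the identity on $S\cap P_j$. For each $k<j$, form a block $B_k$ by including each arm of $P_k\setminus S$ with probability $\eta$, all choices being independent. Let $B=\bigcup_{k<j}B_k$, and for $e\in B$ let $L_e=\{k:e\in B_k\}$.

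Let $\mathcal G$ be the event $|B|\le2J\eta m$. The sum $\sum_k|B_k|$ has mean and variance at most $J\eta m$, so Chebyshev's inequality gives
\begin{equation}\label{eq:abort}
\Pr(\mathcal G^c)\le\frac1{J\eta m}.
\end{equation}
On $\mathcal G$ we have $|B|<m$, and we define an injection $\sigma:B\to S$ as follows. On $B\cap P_j$ it equals $\pi^{-1}$. On $B\setminus P_j$ it is a uniformly random injection into the remaining slots.

For $A\subseteq[j-1]$ and $\xi\in\{0,1\}^S$, let $Q_{A,\xi}$ be the slate in which slot $u$ holds
\[
\begin{cases}
\pi(u)&\text{if }\xi_u=0,\\
e&\text{if }\xi_u=1\text{ and }u=\sigma(e)\text{ for some }e\in B\text{ with }A\cap L_e\ne\emptyset,\\
u&\text{otherwise.}
\end{cases}
\]
Each arm can appear in only one slot. That slot is $e$ for $e\in S$, it is $\pi^{-1}(e)$ for $e\in P_j\setminus S$, and it is $\sigma(e)$ for $e\in B\setminus P_j$. Hence $Q_{A,\xi}$ has exactly $m$ arms, and for fixed $A$ the family $(Q_{A,\xi})_\xi$ has the form required in Lemma~\ref{lem:extra}. None of this depends on the customer.

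Now fix a customer, and let $\phi(i)=\ell(i)\ind{i\in S^+}$. Draw $\xi\sim\mathrm{Ber}(1-\eta)^S$ independently of the blocks and of $\sigma$, and set
\[
X_j=\ind{\mathcal G}\sum_{A\subseteq[j-1]}(-1)^{|A|}\phi(w(Q_{A,\xi})).
\]
List the elements of $S^+$ in decreasing preference down to the outside option: $i_0\succ i_1\succ\dots\succ i_n=0$, where $i_0=w(S)$. No other element of $S^+$ can win any slate. So on $\mathcal G$,
\[
X_j=\sum_{a=0}^n\ell(i_a)Y_a,\qquad Y_a=\sum_{A\subseteq[j-1]}(-1)^{|A|}\ind{w(Q_{A,\xi})=i_a}.
\]

\paragraph{Step 2 (few slots are touched).}
Call slot $u$ \emph{touched} if $\xi_u=0$ or $u\in\sigma(B)$. An untouched slot $u$ holds arm $u$ for every $A$. We claim that, for every $U\subseteq S$,
\begin{equation}\label{eq:spread}
\Pr(\mathcal G\text{ holds and all slots of }U\text{ are touched})\le(3J\eta)^{|U|}.
\end{equation}
Call $u$ \emph{directly touched} if $\xi_u=0$ or $\pi(u)\in B$. These events are independent across slots, and each has probability at most $J\eta$. Condition on $\xi$ and on blocks satisfying $\mathcal G$. Then $\sigma(B\setminus P_j)$ is a uniform subset of the $m-|B\cap P_j|$ remaining slots, and it occupies a fraction at most $|B|/m\le2J\eta$ of them. So any $v$ given slots that are not directly touched are all touched with probability at most $(2J\eta)^v$. Summing over the possible sets of directly touched slots in $U$ gives the bound $(J\eta+2J\eta)^{|U|}$.

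\paragraph{Step 3 (wrong winners).}
The event $w(Q_{A,\xi})=i_a$ imposes one condition on each slot: slot $i_a$, if $i_a\neq0$, must hold $i_a$, and no other slot may hold an arm preferred to $i_a$. As a function of $A$, the indicator of each condition is a constant, or $\ind{A\cap L_e=\emptyset}$, or $1-\ind{A\cap L_e=\emptyset}$. The last form occurs at slot $u$ only if arm $u$ itself violates the condition, that is, only if $u\in\{i_0,\dots,i_{a-1}\}$.

Expanding the product therefore gives at most $2^a$ terms of the form $\pm\ind{A\cap L=\emptyset}$ with $L\subseteq[j-1]$. Moreover,
\begin{equation}\label{eq:alt}
\sum_{A\subseteq[j-1]}(-1)^{|A|}\ind{A\cap L=\emptyset}=\ind{L=[j-1]}.
\end{equation}
Hence $|Y_a|\le2^a$, and $Y_0\in\{0,1\}$. Also, $Y_a=0$ unless the slots $i_0,\dots,i_{a-1}$ are all touched. By~\eqref{eq:spread} and $6J\eta\le\frac12$,
\begin{equation}\label{eq:wrong}
\E\Big[\ind{\mathcal G}\sum_{a\ge1}|Y_a|\Big]\le\sum_{a\ge1}(6J\eta)^a\le12J\eta.
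\end{equation}

\paragraph{Step 4 (the true winner).}
Let $Z=\{e:e\succ i_0\}$, which is disjoint from $S^+$. Let $\mathcal H$ be the event that $\pi(u)\notin Z$ for every $u$ with $\xi_u=0$. Then $\Pr(\mathcal H)=\theta_j$. Suppose that $\mathcal G$ holds, and that either $i_0=0$ or slot $i_0$ is untouched. Then $i_0$ wins in $Q_{A,\xi}$ exactly when $\mathcal H$ holds and $A\cap L_e=\emptyset$ for all $e\in B\cap Z$ with $\xi_{\sigma(e)}=1$. By~\eqref{eq:alt},
\[
Y_0=\ind{\mathcal H}\prod_{k<j}\ind{\text{some }e\in B_k\cap Z\text{ has }\xi_{\sigma(e)}=1}.
\]
Compare this with $Y^*=\ind{\mathcal H}\prod_{k<j}\ind{B_k\cap Z\ne\emptyset}$. By independence, $\E Y^*=\theta_j\prod_{k<j}(1-\theta_k)$.

On $\mathcal G$, the variables $Y_0$ and $Y^*$ can differ in only two ways. Either slot $i_0$ is touched, which has probability at most $3J\eta$. Or the most preferred arm $e$ of some nonempty block has $\xi_{\sigma(e)}=0$, which has probability at most $J\eta$. Together with~\eqref{eq:abort} and~\eqref{eq:wrong}, this yields
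\begin{equation}\label{eq:term}
\Big|\E X_j-\ell(w(S))\,\theta_j\prod_{k<j}(1-\theta_k)\Big|\le16J\eta+\frac1{J\eta m}.
\end{equation}

\paragraph{Step 5 (extrapolation).}
Replace the expectation over $\xi$ by the weights $\alpha$ of Lemma~\ref{lem:extra}. That is, define
\[
c_\bP(S,Q,i)=\ind{i\in S^+}\sum_{j=1}^J\E\Big[\ind{\mathcal G}\sum_{A\subseteq[j-1]}(-1)^{|A|}\sum_\xi\alpha(\xi)\ind{Q_{A,\xi}=Q}\Big],
\]
where the $j$-th expectation is over the blocks and the injection built for index $j$. These coefficients do not depend on the customer, and they are at most $2^J8^N$ in absolute value. They vanish for $Q\notin\Q_\bP$, because $|Q_{A,\xi}\setminus P_j|\le|\xi|$.

Apply Lemma~\ref{lem:extra} for each $j$, each $A$, and each outcome of the blocks and the injection. Since $\eta N^2/m\ge8J$,
\[
\Big|\tl_\bP(S)-\sum_{j=1}^J\E X_j\Big|\le2^J\cdot192J^3e^{-8J}\le\frac1{4J}.
\]
The errors in~\eqref{eq:term} add up to at most $1/(2J)+32J^3/m\le3/(4J)$. The total error is at most $1/J$.
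\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $J=\lceil4/\eps\rceil$ and $\delta=1/J$. If $m<128J^4$, use the exact scheme $\Q_\bP=\A$, $c_\bP(S,Q,i)=\ind{Q=S}$. It has $M\le K^m\le K^{12J^2\sqrt m}$.

Otherwise, use the coefficients of Lemma~\ref{lem:refs}. Property (i) holds because every $\theta_j$ lies in $[0,1]$. For (ii), note that $w(S)\succeq w(P_j)$ implies $\theta_j=1$. Hence $\tl_\bP(S)\ge\ell(w(S))-\delta$ unless $w(P_j)\succ w(S)$ for all $j$, and $\tl_\bP(S)\ge-\delta$ always. For i.i.d.\ slates the exceptional event has probability at most $1/(J+1)$, since at most one of $J+1$ exchangeable winners can be strictly the least preferred. This proves (ii).

Each member of $\Q_\bP$ is obtained from a reference by at most $5N$ swaps, so $|\Q_\bP|\le JK^{10N}$. We may thus take $M=J2^J8^NK^{10N}$, and then $M/\delta\le K^{16N}$. In both cases $M/\delta\le K^{O(\sqrt m/\eps^2)}$. Lemma~\ref{lem:reduction} and $\ln|\A|\le m\ln K$ complete the proof.
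\end{proof}

\section{Proofs of Theorem~\ref{th:disc} and Corollary~\ref{cor:barrier}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:disc}]
In environment $x$, each customer draws a fresh $y$. She ranks the arms of $Z_y$ first and all other elements after them, ordering each group by index. Arms of $Z_y$ pay a Bernoulli reward with mean $(1+h(x,y))/2$, and all other elements pay a fair coin. In the null environment the orders are the same and all rewards are fair coins.

For a fixed slate $Q$, the total variation distance between the feedback laws in environment $x$ and in the null environment is
\[
d_x(Q)=\frac12\sum_{i\in Q}\Big|\E_y\big[\ind{w(Q)=i,\ i\in Z_y}\,h(x,y)\big]\Big|.
\]
The indicator depends only on $y$, so $\E_xd_x(Q)\le K\Delta/2$. Coupling the two interactions round by round, the distance between the laws of the transcripts is at most $\sum_t\E_{\mathrm{null}}\,d_x(S_t)$. The null law does not depend on $x$, so this distance is at most $TK\Delta/2$ on average over $x$.

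On average over $x$, the learner therefore earns at most $T/2+T^2K\Delta/2$, while the slate $S_x$ earns at least $(1+\gamma)T/2$. Some environment has $R_T\ge(\gamma-K\Delta T)T/2$. This is at least $\gamma T/4$ for every $T\le\gamma/(2K\Delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
(a) Let $x$ range over the $d$-subsets of $[K-m]$, and let $y$ range over all subsets of $[K-m]$. Put $Z_y=y$, and let $S_x$ be $x$ together with $m-d$ of the last $m$ arms. Take $h(x,y)=-(-1)^{|x\cap y|}$. Since $h$ has mean zero and equals $-1$ on disjoint pairs, $\gamma=2^{-d}$. The functions $h(x,\cdot)$ are orthonormal, so Bessel's inequality and Cauchy--Schwarz give $\Delta\le\binom{K-m}d^{-1/2}$.

(b) An Arthur--Merlin protocol of cost $k$ is a distribution over unions of $2^k$ rectangles, such that every input is classified correctly with probability at least $2/3$. Consider such a protocol for the inner product on $n\ge4$ bits. Let $h=1$ where the inner product is one and $h=-1$ elsewhere. By orthogonality, $\Delta\le2^{-n/2}$. Some union in the support of the protocol has an indicator whose correlation with $h$ is at least
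\[
\tfrac23\Pr(h=1)-\tfrac13\Pr(h=-1)=\tfrac16-2^{-n-1}\ge\tfrac18.
\]
Take its $m=2^k$ rectangles as arms, and add $m$ further arms. Let $Z_y$ consist of the rectangles whose column set contains $y$. Let $S_x$ consist of the rectangles whose row set contains $x$, filled up to size $m$ with the further arms. Theorem~\ref{th:disc} gives $\tau(1/40)\ge2^{n/2}/(16K)$ with $K=2^{k+1}$. The hypothesis then implies $n\le K^{o(1)}$, that is, $k=\omega(\log n)$.
\end{proof}

\section{Proofs of Section~\ref{sec:other}}\label{app:other}

\begin{proof}[Proof of Theorem~\ref{th:free}]
Let $\delta=\eps/4$, $J=\lceil(K/\delta)^{1/3}\rceil$, $n=(K/\delta)^{2/3}$ and $d=\lceil\sqrt n\log_2(2(K+1)/\delta)\rceil$.

\paragraph{Step 1 (a polynomial for AND).}
Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and let $f(k)=\mathsf T_d(1+(1-k)/n)/\mathsf T_d(1+1/n)$. We have $\mathsf T_d(1+1/n)\ge\frac12(1+n^{-1/2})^d\ge(K+1)/\delta$. So $f(0)=1$, and $|f|\le\delta/(K+1)$ on $[1,n]$. For $U\subseteq[K]$ with $|U|\le n$ and $y\in\{0,1\}^U$, write
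\[
f\Big(\sum_{e\in U}(1-y_e)\Big)=\sum_{W\subseteq U,\,|W|\le d}\beta_U(W)\prod_{e\in W}y_e.
\]
This is within $\delta/(K+1)$ of $\prod_{e\in U}y_e$. By M\"obius inversion, $|\beta_U(W)|\le2^d$.

\paragraph{Step 2 (the scheme).}
For $i\in[K]^+$ and $W\subseteq[K]$, let $z_i(W)=\ind{i\succeq0}\prod_{e\in W}\ind{i\succeq e}$. This is the indicator that $i$ wins the slate $(W\cup\{i\})\setminus\{0\}$, and $z_i(W)z_i(W')=z_i(W\cup W')$. For $A\subseteq[J]$ let $P_A=\bigcup_{j\in A}P_j$. Define
\[
\tl_\bP(S)=\sum_{i\in S^+}\ell(i)\sum_{A:\,|S\setminus P_A|\le n}z_i(P_A)\prod_{j\notin A}\big(1-z_i(P_j)\big)\sum_{W}\beta_{S\setminus P_A}(W)\,z_i(W).
\]
Expanding the product turns this into a combination of terms $\ell(i)z_i(P_{A'}\cup W)$ with $A'\supseteq A$ and $|W|\le d$. It thus has the form~\eqref{eq:proxy}, with at most $2^J(K+1)^{d+1}$ slates and with coefficients bounded by $3^J(2K+2)^d$. Hence
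\[
\ln M=O(J+d\ln K)=O\big((K/\eps)^{1/3}\ln^2(K/\eps)\big).
\]

\paragraph{Step 3 (accuracy).}
If $0\succ i$, all terms for $i$ vanish. Otherwise, only $A=A_i=\{j:z_i(P_j)=1\}$ can contribute. For this $A$, the sum over $W$ is within $\delta/(K+1)$ of $z_i(S\setminus P_{A_i})=z_i(S)=\ind{w(S)=i}$. Summing over $i$,
\[
\big|\tl_\bP(S)-\ell(w(S))\,\ind{|S\setminus P_{A_{w(S)}}|\le n}\big|\le\delta.
\]
This gives (i). For (ii), put $P_0=S$, and for $0\le j\le J$ let
\[
D_j=P_j\setminus\bigcup\{P_k:\ 0\le k\le J,\ k\ne j,\ w(P_j)\succeq w(P_k)\}.
\]
Then $D_0=S\setminus P_{A_{w(S)}}$. The sets $D_j$ are pairwise disjoint, because any two winners are comparable. For i.i.d.\ slates they are exchangeable, so $\E|D_0|\le K/(J+1)$. Markov's inequality gives $\Pr(|D_0|>n)\le\delta$, which proves (ii). Lemma~\ref{lem:reduction} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
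We prove the two bounds in turn.

\paragraph{Upper bound.}
Let $\delta=\eps/4$, $\eta=\delta/4$ and $N=\lceil\sqrt{(m/\eta)\ln(2/\eta^2)}\rceil$. Let $\Q_\bP$ consist of all slates of size at most $\min\{5N,m\}$. The empty slate is evaluated directly. For nonempty $S$, apply Lemma~\ref{lem:extra} with $\phi=\ell$ and one slot for each $u\in S$, where $x_u^1=u$ and $x_u^0$ is a fictitious arm ranked below $0$. Fictitious arms never win, so they can be left out of the slates.

The lemma gives a combination of losses of slates in $\Q_\bP$ that is within $3\eta$ of the expected loss of a random subset of $S$, in which each arm is kept with probability $1-\eta$. That subset has winner $w(S)$ with probability at least $1-\eta$. The combination is therefore within $\delta$ of $\ell(w(S))$. This is a scheme with $M\le8^N(K+1)^{5N}$. Its coefficients do not depend on the index, so Lemma~\ref{lem:reduction} applies with reward feedback alone.

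\paragraph{Lower bound.}
Let $D$ be the least degree of a real polynomial that approximates $\ind{y=\mathbf0}$ within $1/3$ on $\{0,1\}^m$. \citet{nisan} proved that $D\ge c\sqrt m$. By linear programming duality, there is a function $\psi:\{0,1\}^m\to\mathbb R$ with $\sum_y|\psi(y)|=1$ and $\psi(\mathbf0)\ge1/3$ that is orthogonal to all polynomials of degree less than $D$.

Draw $S^*$ uniformly from $\binom{[K]}m$, and index the coordinates of $y$ by $S^*$. Each customer draws $y$ with probability $|\psi(y)|$. She ranks $Z_y=([K]\setminus S^*)\cup\{i\in S^*:y_i=1\}$ first, then the other arms, and then $0$. The arms of $Z_y$ and the outside option pay a fair coin. The other arms pay $\ind{\psi(y)>0}$. Every slate $Q\subseteq[K]$ then returns a Bernoulli reward with mean
\[
\frac12+\frac12\sum_y\psi(y)\ind{Q\cap Z_y=\emptyset}.
\]
This mean is at least $2/3$ for $Q=S^*$. It equals $1/2$ unless $Q\subseteq S^*$ and $|Q|\ge D$, and a fixed $Q$ satisfies this condition with probability at most $(m/K)^D$.

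Couple the interaction with one in which all rewards are fair coins. The two agree except with probability $T(m/K)^D$. So the average regret over $S^*$ is at least $T/6-T^2(m/K)^D$. This is at least $T/12$ for every $T\le(K/m)^D/12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Use the scheme of Theorem~\ref{th:main} or Theorem~\ref{th:free}, for which $\delta\le\eps/4$. Run Algorithm~\ref{alg:main} with all rewards set to zero. Let $q(E|S)=\Pr(w(S)\in E)$, and output
\[
\widehat q(E|S)=\frac1T\sum_{t=1}^T\hl_t(S)\ind{I_t\in E}.
\]
Property (i), applied to the loss $\ind{\cdot\in E}$, shows that each summand has conditional mean at most $q(E|S)+\delta$. Property (ii), applied to the constant loss one, gives $\E_t\langle p_t,\hl_t\rangle\ge1-2\delta$.

Let $\zeta=C'V\sqrt{K/T}$ for a large absolute constant $C'$. By Azuma's inequality and a union bound over at most $2^{2K+1}+1$ events, with probability at least $2/3$ we have
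\[
\widehat q(E|S)\le q(E|S)+\delta+\zeta\ \text{ for all }S,E,
\qquad\text{and}\qquad
\frac1T\sum_{t=1}^T\langle p_t,\hl_t\rangle\ge1-2\delta-\zeta.
\]
By~\eqref{eq:hedge}, the second inequality implies $\widehat q([K]^+|S)\ge1-2\delta-2\zeta$ for every $S$. Subtracting the upper bound for the complement of $E$ gives $\widehat q(E|S)\ge q(E|S)-3\delta-3\zeta$. Choosing $T=O(V^2K/\eps^2)$ so that $\zeta\le\eps/12$ makes every error at most $\eps$.
\end{proof}

\end{document}
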